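\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\add}{add}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}

\title{Block Tridiagonal Forms along Trees Characterise Tame Algebras over Algebraically Closed Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
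Many matrix problems have a condensed form, such as a bidiagonal, tridiagonal or Jordan form, whose non-zero entries lie along a line. This paper determines the algebras that have such forms when the line is replaced by a tree.

Let $A$ be a basic finite-dimensional algebra over an algebraically closed field. If $A$ is tame, then every finite-dimensional $A$-module has a basis whose coefficient quiver has bounded tree-width. Moreover, every matrix over $A$, with rows and columns indexed by indecomposable projective modules, is equivalent to one that is block tridiagonal along a tree, with blocks of bounded size and boundedly many non-zero entries in each row and column. The bounds depend only on $\dim A$. If $A$ is wild, quadratically many non-zero entries are unavoidable for some modules and some matrices. Each of the two forms therefore characterises tameness. The proof uses no classification of tame algebras or of their modules.
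\end{abstract}

\section{Introduction}
\label{sec:intro}

A condensed form describes a matrix of order $n$ by $O(n)$ entries, arranged so that elimination creates little fill-in. Gutin~\cite{Gutin} encodes a catalogue of classical decompositions by quivers with involution, and observes that all of them have tridiagonal canonical forms. He also notes that their numbers of parameters grow at most linearly, whereas for a wild example the number grows quadratically~\cite[Section~6.5]{Gutin}. Quadratic growth rules out a condensed form. It is natural to ask whether this is the only obstruction.

The definition of tameness does not answer this question. It says that the indecomposable modules of each dimension lie in finitely many one-parameter families, but the matrices of those families could be dense. This paper shows that, over an algebraically closed field, they can always be made sparse, with their entries arranged along a tree. We treat the linear problems, module isomorphism and matrix equivalence; problems with definite Hermitian forms are not covered.

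\subsection{Two Condensed Forms}
\label{sec:results}

Throughout, $k$ is an algebraically closed field and $A$ is a basic finite-dimensional $k$-algebra, given by a quiver with relations, with vertex idempotents $e_i$ and radical $J$. Modules are finite-dimensional left modules. The algebra is \emph{tame} if, for each $n$, finitely many algebraic families over the affine line contain every indecomposable module of dimension $n$, up to isomorphism. This includes finite representation type.

A \emph{tree decomposition} of a graph consists of a tree and a non-empty subtree $T_x$ for each vertex $x$, such that $T_x$ meets $T_y$ whenever $x$ and $y$ are adjacent. Its \emph{load} is the largest number of subtrees through one node. The \emph{tree-width} of the graph is the least possible load minus one~\cite{RS}. A graph with $n$ vertices and tree-width $w$ has at most $wn$ edges.

By a \emph{basis} of a module $M$ we mean a union of bases of the spaces $e_iM$. Its \emph{coefficient quiver}~\cite{Ringel} has the basis vectors as vertices, and one arrow for each non-zero entry in the matrices by which the arrows of $A$ act. Its tree-width is that of the underlying simple graph.

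A \emph{matrix over $A$} is a homomorphism between direct sums of modules $Ae_i$. Its rows and columns are indexed by the summands, and its entries lie in the spaces $e_iAe_j$; compare the indexing by positions in~\cite{Gutin}. Two matrices are \emph{equivalent} if they differ by invertible matrices on the left and on the right. The \emph{graph} of a matrix joins a row to a column when their common entry is non-zero. A matrix is \emph{block tridiagonal along a tree}, with blocks of size at most $b$, if its rows and columns can be distributed among the nodes of a tree, at most $b$ to a node, so that each non-zero entry has its row and its column at equal or adjacent nodes. For a path this is the usual block tridiagonal form.

\begin{mainthm}[Tame algebras]\label{thm:A}
Let $A$ be a tame basic finite-dimensional algebra over an algebraically closed field.
\begin{enumerate}
\item Every finite-dimensional $A$-module has a basis whose coefficient quiver has tree-width at most $c\dim A$, where $c$ is an absolute constant.
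\item There is a number $b$, depending only on $\dim A$, such that every matrix over $A$ is equivalent to one that is block tridiagonal along a tree, with blocks of size at most $b$ and with at most $b$ non-zero entries in each row and each column.
\end{enumerate}
\end{mainthm}

In particular, a module of dimension $n$ over a fixed tame algebra can be written with $O(n)$ non-zero entries. The converse is a count of parameters.

\begin{mainthm}[Wild algebras]\label{thm:B}
Let $A$ be a basic finite-dimensional algebra over an algebraically closed field that is not tame. There is an integer $\rho$ such that, for every $m\geq1$,
\begin{enumerate}
\item some module of dimension $\rho m$ has at least $m^2$ non-zero entries in every basis;
\item some matrix with at most $\rho m$ rows and $\rho m\dim A$ columns is equivalent to no matrix with fewer than $m^2/\dim A$ non-zero entries.
\end{enumerate}
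\end{mainthm}

So each part of Theorem~\ref{thm:A} characterises tameness. The number of entries needed in the worst case is either at most linear or quadratic, and the tree-width needed is either bounded or linear.

\subsection{An Example and the Main Difficulty}
\label{sec:idea}

Over a string algebra, the indecomposable modules are strings and bands~\cite{BR}. The coefficient quiver of a string is a path. That of a band, with its monodromy in Jordan form, is a row of cycles joined by single edges. Both have tree-width at most two. Theorem~\ref{thm:A} says that a bound of this kind holds for every tame algebra, including those whose modules have not been classified.

The proof builds a module by repeatedly joining indecomposable pieces with new vectors, which we call \emph{connectors}. Tameness implies that, up to isomorphism, a connector depends on only six scalars for each piece that it touches. It can therefore be attached to that piece at six places. The difficulty is that different connectors may need different places, so that an old piece is touched at more and more of them.

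We overcome this by a perturbation. Let $v$ be a connector and let $x$ be any vector in the pieces that it joins. For almost all scalars $\delta$, we may replace $v$ by $v+\delta x+\sigma$, where the correction $\sigma$ uses only the places chosen for $v$. Modulo the new connector,
\[
x=-\delta^{-1}(v+\sigma),
\]
so those places now also stand for $x$. Six generations of connectors, perturbed in this way, represent everything that a later connector needs.

\subsection{Related Work and the State of the Art}
\label{sec:related}

\paragraph{Reduction algorithms.}
The tame--wild dichotomy is due to Drozd~\cite{Drozd}; see also Crawley-Boevey~\cite{CB}. Gabriel, Nazarova, Roiter, Sergeichuk and Vossieck~\cite{GNRSV} reproved it by reducing modules to subspace problems, and these to pencils. Section~\ref{sec:reduction} follows their strategy, with proofs of the precise statements that we need. Sergeichuk~\cite{Serg} obtained canonical forms for all linear matrix problems from Belitskii's algorithm, and Br\"ustle and Sergeichuk~\cite{BS} bounded their number in the tame case. Testing tameness by counting parameters is standard; see de la Pe\~na~\cite{dlP}.

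\paragraph{Sparse bases.}
Ringel~\cite{Ringel} proved that exceptional representations of quivers have coefficient quivers that are trees; explicit trees for tame quivers are given in~\cite{LLSS}. Together with classifications such as~\cite{BR}, these are the closest precedents of Theorem~\ref{thm:A}(1). They concern particular modules or particular algebras, and give sharper shapes there.

\paragraph{Other descriptions of tameness.}
Elek~\cite{Elek} studied algebras whose modules split into bounded summands after a small fraction of the dimension is discarded, and suggested a relation with tameness. Eckert~\cite{Eckert} treated tame hereditary algebras. Theorem~\ref{thm:A} is an exact statement, in which nothing is discarded. Chen, Chen, Wen and Xia~\cite{CCWX} recently characterised tameness by the Auslander--Reiten translation; we do not use their results.

\subsection{Contributions and Outline}

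Section~\ref{sec:subspace} introduces subspace problems. Section~\ref{sec:reduction} reduces a tame one by steps of two kinds, stars and chains. Section~\ref{sec:perturbation} contains the perturbation argument, which is the main new ingredient. Section~\ref{sec:degree} shows how to bound the number of entries in each row of a matrix of bounded tree-width. Section~\ref{sec:proofs} proves Theorems~\ref{thm:A} and~\ref{thm:B}, and Section~\ref{sec:open} lists limitations and open problems.

\section{Parameters and Subspace Problems}
\label{sec:subspace}

This section fixes the form in which tameness is used. Consider an algebraic family of objects parametrised by a variety $B$, which may be reducible. Its \emph{excess} is $\dim B-f$, where $f$ is the largest dimension of an isomorphism class in $B$.

\begin{lemma}\label{lem:count}
Suppose that every member of an algebraic family $(M_b)_{b\in B}$ of modules is isomorphic to a member of an algebraic family $(M'_c)_{c\in C}$. Then the first family has excess at most $\dim C$. In particular, over a tame algebra, every family of modules of dimension $n$ has excess at most $n$.
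\end{lemma}

\begin{proof}
The set $\{(b,c):M_b\cong M'_c\}$ is constructible. It projects onto $B$, and its fibres over $C$ have dimension at most $f$. Hence $\dim B\leq\dim C+f$. Over a tame algebra, a module of dimension $n$ is a sum of at most $n$ members of finitely many one-parameter families, so we may take $\dim C\leq n$.
\end{proof}

A \emph{subspace problem} consists of a Krull--Schmidt $k$-category $\cC$ with finite-dimensional morphism spaces, a linear functor $N$ from $\cC$ to finite-dimensional vector spaces, and a subfunctor $K_0\subseteq N$. We write $gx$ for $N(g)x$.

A \emph{pair} $P=(X,U)$ consists of an object $X$ and a subspace $U\subseteq N(X)$. It is \emph{admissible} if $U\cap K_0(X)=0$. A morphism $(X,U)\to(X',U')$ is a morphism $g:X\to X'$ with $gU\subseteq U'$. The pairs again form a Krull--Schmidt category, and
\[
N(P):=N(X)/U
\]
is a functor on it. For a subspace $W\subseteq N(P)$, we write $P/W$ for the pair consisting of $X$ and the preimage of $W$ in $N(X)$.

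\begin{definition}\label{def:tame}
A subspace problem is \emph{tame} if there is a function $|\cdot|$ on the objects of $\cC$, additive on direct sums, with the following property. Every family of admissible pairs $(X,V_b)$, in which $X$ is fixed and a basis of $V_b$ depends algebraically on $b$, has excess at most $|X|$.
\end{definition}

We use standard facts about Krull--Schmidt categories~\cite{ARS}. We write $\rad(P,P')$ for the radical morphisms, and $\add P$ for the direct summands of sums of copies of $P$. If $h$ is a radical endomorphism, then $h$ is nilpotent and $1+h$ is an automorphism. For $Z$ indecomposable,
\[
S_Z(P)=\Hom(Z,P)/\rad(Z,P)
\]
is a simple functor, and its dimension is the multiplicity of $Z$ in $P$. A morphism that is injective on every $S_Z$ is a split monomorphism. Functors on $\add P$ are modules over $\End(P)$, so composition series, projective covers and Nakayama's lemma are available.

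We also use Kronecker's classification of pairs of linear maps~\cite{ARS}. Let $L_r$ be the pair $k^r\rightrightarrows k^{r+1}$ that sends the $i$-th basis vector to $f_{i-1}$ and to $f_i$, where $f_0,\dots,f_r$ is a basis of $k^{r+1}$. Its only endomorphisms are scalars. If every non-zero combination of two maps is injective, they form a direct sum of pairs $L_r$, $r\geq0$. If no combination is surjective, they have such a direct summand.

\section{Reduction by Stars and Chains}
\label{sec:reduction}

Fix a tame subspace problem and an admissible pair $(X,V)$. This section builds $V$ in steps, and shows that each step joins indecomposable pairs in one of two simple patterns (Proposition~\ref{prop:step}).

\subsection{The Filtration}

For $y\in N(P)$, let $\langle y\rangle$ be the subfunctor of $N$ with $\langle y\rangle(P')=\Hom(P,P')\,y$. We define subspaces $0=U_0\subset U_1\subset\dots\subset U_\tau=V$ and put $P_s=(X,U_s)$. If $U_{s-1}\neq V$, choose a non-zero $y_s\in V/U_{s-1}$ for which $\dim\langle y_s\rangle(P_{s-1})$ is least, and set
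\[
K_s=\langle y_s\rangle,\qquad W_s=(V/U_{s-1})\cap K_s(P_{s-1}),\qquad P_s=P_{s-1}/W_s .
\]
By minimality, $y_s\in\langle w\rangle(P_{s-1})$ for every non-zero $w\in W_s$. So every such $w$ generates $K_s$.

Put $\cP_s=\add(P_0\oplus\dots\oplus P_{s-1})$. For $P'\in\cP_s$, call a subspace $W\subseteq N(P')$ \emph{live} at step $s$ if each non-zero element of $W$ is mapped to $y_s$ by some morphism $P'\to P_{s-1}$.

\begin{lemma}\label{lem:live}
Let $P'\in\cP_s$, and let $W,W'\subseteq N(P')$ be live. Then $P'/W$ is admissible, and every morphism $P'/W\to P'/W'$ is an endomorphism of $P'$ that maps $W$ into $W'$.
\end{lemma}

\begin{proof}
Every pair $(X',V')$ has a filtration defined by $V'_0=0$ and
\[
V'_i/V'_{i-1}=(V'/V'_{i-1})\cap K_i(X',V'_{i-1}).
\]
By induction on $i$, morphisms of pairs preserve it. For $P_j$ it is $U_0,\dots,U_j,U_j,\dots$. Hence $P'=(X',U')$ satisfies $U'_{s-1}=U'$. It is also admissible.

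Write $P'/W=(X',V')$, and let $v\in V'\setminus U'$. Since $W$ is live, there is $g:P'\to P_{s-1}$ with $gv\in V\setminus U_{s-1}$. As $V\cap K_0(X)=0$, we have $v\notin K_0(X')$. So $P'/W$ is admissible.

Suppose that $i\leq s-1$ and $V'_{i-1}=U'_{i-1}$. If the class of $v$ lay in $K_i(X',U'_{i-1})$, then that of $gv$ would lie in $K_i(P_{i-1})$, because $gU'_{i-1}\subseteq U_{i-1}$. This would give $gv\in U_i$, which is false. Hence $V'_i=U'_i$, and by induction $V'_{s-1}=U'$. The same holds for $W'$, so every morphism $P'/W\to P'/W'$ preserves $U'$.
\end{proof}

With Definition~\ref{def:tame}, the lemma gives the principle behind the next three proofs.
\begin{quote}
$(*)$ Let $P'$ be a sum of $O(m)$ indecomposable pairs from $\cP_s$. Then every algebraic family of live subspaces of $N(P')$, taken up to conjugacy under $\Aut(P')$, has excess $O(m)$.
\end{quote}

\subsection{Three Consequences of Tameness}

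In this subsection $s$ is fixed and $K=K_s$.

\begin{lemma}\label{lem:four}
If $Z\in\cP_s$ is indecomposable, then $\dim N(Z)/K(Z)\leq4$.
\end{lemma}

\begin{proof}
Suppose not. Then $S_Z$ occurs at least five times in a composition series of the functor $T=N/K$ on $\cP_s$. Let $T_j/T'_j$, $1\leq j\leq5$, be five such factors, and let $p_j\in N(Z)$ represent a generator of $T_j(Z)/T'_j(Z)$.

Put $P'=Z^{2m}\oplus P_{s-1}^{5m}$. Let $G_1,\dots,G_5\subseteq k^{2m}$ be the graphs of five $m\times m$ matrices, with their standard bases $u_{j1},\dots,u_{jm}$. Let $W$ be spanned by the $5m$ vectors $p_j\otimes u_{ji}+y_s^{(ji)}$, where the superscript names a copy of $P_{s-1}$. Projection onto these copies shows that $W$ is live.

The image of $W$ in $T(P')$ is $\sum_jp_j\otimes G_j$. In the factor $T_j(P')/T'_j(P')\cong S_Z(P')$ it induces the subspace $G_j\subseteq k^{2m}\subseteq S_Z(P')$. An automorphism of $P'$ acts on all five factors by the same invertible map of $S_Z(P')$. If it carries $W$ to another member $W'$ of the family, it therefore gives an isomorphism $\sum_jG_j\to\sum_jG'_j$ that takes each $G_j$ to $G'_j$. This extends to an element of $\GL_{2m}$. So the conjugacy classes have dimension at most $4m^2$, while the family has dimension $5m^2$. This contradicts $(*)$.
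\end{proof}

Let $\bigoplus_Z\Hom(Z,-)^{d_Z}\to K$ be a projective cover. Here $Z$ runs through pairwise non-isomorphic indecomposable summands of $P_{s-1}$, and $d_Z\geq1$. The cover gives $d_Z$ \emph{generators} in each $K(Z)$. Let $R=R_s$ be the subfunctor spanned by the images of the generators under radical morphisms. Then
\begin{equation}\label{eq:top}
K(P')/R(P')=\bigoplus_Zk^{d_Z}\otimes S_Z(P').
\end{equation}
By Nakayama's lemma, an element of $K(P')$ generates $K$ if and only if, for every $Z$, its component in \eqref{eq:top} has rank $d_Z$. A subspace all of whose non-zero elements generate $K$ is live.

\begin{lemma}\label{lem:shape}
We have $\sum_Z(d_Z-1)\leq1$.
\end{lemma}

\begin{proof}
Put $m_Z=m+d_Z-1$ and $P'=\bigoplus_ZZ^{m_Z}$. The generators identify $\bigoplus_Zk^{d_Z}\otimes k^{m_Z}$ with a complement of $R(P')$ in $K(P')$. Consider the linear maps from $k^m$ to this complement that send every non-zero vector to an element generating $K$. They form an open set. It is non-empty, because we may identify $k^m$ with the polynomials $f(t)$ of degree less than $m$ and use the components $(f,tf,\dots,t^{d_Z-1}f)$.

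This family has dimension $m\sum_Zd_Zm_Z$. By \eqref{eq:top}, two maps with conjugate images lie in one orbit of $\GL_m\times\prod_Z\GL_{m_Z}$. So the excess is at least
\[
\Bigl(\sum_Z(d_Z-1)-1\Bigr)m^2-O(m),
\]
and $(*)$ gives the claim.
\end{proof}

Let $Y$ be the sum of the $Z$ with $d_Z=1$, which may be zero, and let $y\in K(Y)$ be the sum of their generators. There are two cases.
\begin{itemize}
\item All $d_Z$ equal $1$. The \emph{star} is the pair $Y$ with the single vector $w_1=y$.
\item One pair $Z_0$ has two generators $a,b$. The \emph{chain} of length $r\geq1$ is the pair $Z_0^{r+1}\oplus Y^r$ with the vectors
\[
w_i=a^{(i-1)}+b^{(i)}+y^{(i)},\qquad 1\leq i\leq r,
\]
where the copies of $Z_0$ are numbered from $0$ and those of $Y$ from $1$.
\end{itemize}

\begin{lemma}\label{lem:absorb}
In the second case, $a$ and $b$ can be chosen so that
\[
R(P')=\rad(Z_0,P')\,b+\rad(Y,P')\,y\qquad\text{for all }P'\in\cP_s .
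\]
\end{lemma}

\begin{proof}
Let $\rad R$ be the radical of $R$ as a functor on $\cP_s$. For an indecomposable $Z\in\cP_s$, put
\[
H=\rad(Z_0,Z),\qquad E=R(Z)\big/\bigl(\rad(Y,Z)\,y+(\rad R)(Z)\bigr),
\]
and consider the two maps $H\to E$ given by $g\mapsto ga$ and $g\mapsto gb$. Suppose that, for each of the finitely many $Z$, some combination of them is surjective. Then a generic combination is surjective for all $Z$. We replace $b$ by the corresponding combination of $a$ and $b$, and Nakayama's lemma gives the claim.

Otherwise, for some $Z$, the two maps have a direct summand $L_j$. The cokernel $C$ of
\[
\Phi:H^{m+1}\to E^m,\qquad(g_0,\dots,g_m)\mapsto(g_{i-1}a+g_ib)_{1\leq i\leq m},
\]
then has dimension at least $m(j+1)-(m+1)j=m-j$. Put $l=\lfloor(m-j)/2\rfloor$ and $P'=Z_0^{m+1}\oplus Y^m\oplus Z^l$. Given $\varphi_1,\dots,\varphi_l\in R(Z)^m$, let $W_\varphi$ be spanned by the vectors
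\[
w_i+(\varphi_{1i},\dots,\varphi_{li}),\qquad1\leq i\leq m,
\]
where the $w_i$ form the chain of length $m$ and the second term lies in $R(Z^l)$. By \eqref{eq:top}, $W_\varphi$ is live.

Let an automorphism $g$ carry $W_\varphi$ to $W_{\varphi'}$. On $S_{Z_0}(P')$ it induces an automorphism of the Kronecker pair $L_m$. So it maps the displayed basis of $W_\varphi$ to a scalar multiple of that of $W_{\varphi'}$, and its component $Z_0^{m+1}\to Z^l$ is radical. Comparing components in $Z^l$ modulo $R$ shows that its component $Y^m\to Z^l$ is radical too. Comparing them in $E$ now shows that each $\varphi'_q$ is a scalar combination of $\varphi_1,\dots,\varphi_l$ modulo the image of $\Phi$.

The span of the $\varphi_q$ in $C$ is therefore an invariant of the conjugacy class. Since $\dim C\geq2l$, we obtain a family of dimension $l^2$ of pairwise non-conjugate live subspaces. This contradicts $(*)$.
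\end{proof}

\subsection{One Step of the Reduction}

A \emph{link} is a star or a chain. We write it as $(P';w_1,\dots,w_r)$ with $P'=Z_1\oplus\dots\oplus Z_t$, where the $Z_i$ are the indecomposable summands in its definition, called its \emph{children}. A child is \emph{assigned} to the vectors that have a component in it. Thus each child is assigned to one vector or to two consecutive ones. The \emph{quotient} of the link is the pair $P'/\sum_akw_a$.

\begin{proposition}\label{prop:step}
The following hold at each step $s$.
\begin{enumerate}
\item $\dim N(Z)/R_s(Z)\leq6$ for every indecomposable $Z\in\cP_s$.
\item For every link $(P';w_1,\dots,w_r)$, every $P''\in\cP_s$ and all $\rho_1,\dots,\rho_r\in R_s(P'')$, there is a radical morphism $h:P'\to P''$ with $hw_a=\rho_a$ for all $a$.
\item The quotient of a link is indecomposable, and $P_s$ is a direct sum of such quotients and of a summand of $P_{s-1}$.
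\end{enumerate}
\end{proposition}

\begin{proof}
(1) This follows from Lemmas~\ref{lem:four} and~\ref{lem:shape} and from \eqref{eq:top}.

(2) For the star this is the definition of $R_s$. For a chain, let $h$ vanish on the copy $0$ of $Z_0$. Then, for $i=1,\dots,r$ in turn, use Lemma~\ref{lem:absorb} to define it on the $i$-th copies of $Z_0$ and $Y$ so that $h(b^{(i)}+y^{(i)})=\rho_i-ha^{(i-1)}$.

(3) By Lemma~\ref{lem:live}, an endomorphism of the quotient is an endomorphism of $P'$ that preserves the span of the $w_a$. It acts on this span by a scalar $\lambda$, since either $r=1$ or it induces an endomorphism of $L_r$. By \eqref{eq:top} it acts by $\lambda$ on every $S_Z(P')$. So it differs from $\lambda$ by a nilpotent element, and the quotient is indecomposable.

Every non-zero element of $W_s$ generates $K_s$. Hence $W_s$ injects into $S_Z(P_{s-1})$ whenever $d_Z=1$. In the second case, moreover, every non-zero combination of the two maps $W_s\to S_{Z_0}(P_{s-1})$ is injective, so these maps form a sum of pairs $L_r$. In the first case, choose any basis of $W_s$ and take one star for each basis vector. In the second, choose a Kronecker basis and take one chain for each summand $L_r$ with $r\geq1$.

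By \eqref{eq:top}, there is a morphism from the sum of these links to $P_{s-1}$ that is injective on every $S_Z$ and sends their vectors to the chosen basis modulo $R_s$. By (2), we can add a radical morphism so that it sends them exactly to that basis. The result is a split monomorphism, and the decomposition of $P_s$ follows.
\end{proof}

\section{Bounded Tree-Width by Perturbation}
\label{sec:perturbation}

This section assembles the links into a basis of $V$ with a tree structure. A decomposition $X=\bigoplus_lB_l$ and a basis of $V$ give a \emph{component matrix}, whose entry in row $l$ and column $v$ is the component of $v$ in $N(B_l)$.

\begin{proposition}\label{prop:width}
Let $(X,V)$ be an admissible pair of a tame subspace problem. There are a decomposition of $X$ into indecomposable objects and a basis of $V$ such that the graph of the component matrix has a tree decomposition of load at most $65$, and the entries of each row span a space of dimension at most $6$.
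\end{proposition}

We may assume that $(X,V)$ is indecomposable, and it suffices to prove the proposition for an isomorphic pair. We keep the notation of Section~\ref{sec:reduction}.

\subsection{Coordinates, Connectors and Blocks}

Applying Proposition~\ref{prop:step}(3) repeatedly gives a rooted tree $\cH$ whose nodes are indecomposable pairs. Its root is $(X,V)$. Each leaf has the form $(B,0)$. Each other node $Z$ is isomorphic to the quotient of a link of some step $s(Z)$, and its children in $\cH$ are the children of that link. We put $s(Z)=0$ for leaves. The number $s(Z)$ increases strictly towards the root, and $Z\in\cP_s$ for all $s>s(Z)$. Hence
\begin{equation}\label{eq:six}
\dim N(Z)/R_s(Z)\leq6\qquad\text{for }s(Z)<s\leq\tau .
\end{equation}

For each leaf $(B,0)$, choose six vectors of $N(B)$ that span all the quotients \eqref{eq:six}. Generic vectors do so, because there are finitely many quotients. We call these vectors the \emph{coordinates} of the leaf.

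Let $X_Z$ be the sum of the objects $B$ over the leaves at or below $Z$. A \emph{realisation} of $Z$ is a pair $(X_Z,U)$ isomorphic to $Z$, in which $U$ is spanned by \emph{connectors}. There is one connector for each vector $w_a$ of each link at or below $Z$, and it is a linear combination of coordinates of leaves at or below the children assigned to $w_a$. By a count of dimensions, the connectors form a basis of $U$. We use the same letter for a node and for its realisation.

A set of coordinates is \emph{sufficient} for a realisation $Z$ if it spans $N(Z)/R_s(Z)$ for every $s>s(Z)$. For a leaf $Z$, the set $D(Z)$ of its six coordinates is sufficient.

A node other than a leaf is a \emph{head} if its depth in $\cH$ is divisible by six. The \emph{block} of a head consists of that head and the non-leaf nodes at most five generations below it. The \emph{feet} of a block are the children of its nodes that do not belong to it. Each foot is either a leaf or a head six generations down.

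\subsection{Realising One Block}

Suppose that each foot $Z'$ of a block has been realised, with a sufficient set $D(Z')$. For a node $Z'$ of the block or a foot, let $D^+(Z')$ be the union of the sets $D$ of the feet at or below $Z'$. The inclusions of these feet into any realisation of $Z'$ that extends theirs are morphisms of pairs, and their images span $N(Z')$. Since $R_s$ is a subfunctor, $D^+(Z')$ is sufficient for every such realisation. The next lemma finds a smaller sufficient set for the head.

\begin{lemma}\label{lem:block}
In this situation, let $Z$ be the head. We can choose the connectors of the block, and a set $S(Z')\subseteq D^+(Z')$ of at most six coordinates for each child $Z'$ of a node of the block, so that:
\begin{enumerate}
\item each connector is a combination of elements of the sets $D^+(Z')$ of the children assigned to it;
\item together with the connectors of the feet, they give a realisation of $Z$;
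\item the set $D(Z)$, formed by all the $S(Z')$ and the coordinates of those feet that are leaves, is sufficient for this realisation.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: sparse connectors.} We work upwards through the block. Consider a node of step $s$ whose children $Z_1,\dots,Z_t$ have been realised. Transport the vectors $w_a$ of its link to $P'=Z_1\oplus\dots\oplus Z_t$ by isomorphisms of the children. Choose $S(Z_i)\subseteq D^+(Z_i)$ to be a basis of $N(Z_i)/R_s(Z_i)$; by \eqref{eq:six} it has at most six elements. Let $v_a$ be the combination of the elements of the $S(Z_i)$ whose class is congruent to $w_a$ modulo $R_s(P')$. It involves only the children assigned to $w_a$.

By Proposition~\ref{prop:step}(2), an automorphism $1+h$ of $P'$ maps each $w_a$ to the class of $v_a$. So the $v_a$ realise the node, and Proposition~\ref{prop:step}(2) also holds with them in place of the $w_a$.

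\emph{Step 2: perturbation.} For each connector $v$ of the block, let $x_v$ be any vector in the span of the sets $D^+$ of the children assigned to it. Call a function of a scalar $\delta$ \emph{regular} if it is rational and has no pole at $0$. We construct
\begin{equation}\label{eq:perturb}
v(\delta)=v+\delta x_v+\sigma_v(\delta),
\end{equation}
where $\sigma_v$ is regular, vanishes at $0$, and takes values in the span of the sets $S$ of the assigned children. For each node $Z'$ of the block we also construct a regular $\gamma_{Z'}(\delta)\in\End(X_{Z'})$ with $\gamma_{Z'}(0)=1$. For all but finitely many $\delta$, it will be an isomorphism from the realisation of Step~1 to the pair defined by the perturbed connectors. The feet are not perturbed, and for them we put $\gamma=1$.

Again we work upwards, with the notation of Step~1. Put $\gamma'=\bigoplus_i\gamma_{Z_i}$. At $\delta=0$, the vectors $\gamma'^{-1}S(Z_i)$ form a basis of $N(Z_i)/R_s(Z_i)$. By Cramer's rule, there is therefore a unique regular $\sigma_{v_a}$ such that
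\[
\rho_a(\delta):=\text{the class of }\gamma'(\delta)^{-1}v_a(\delta)-v_a\text{ in }N(P')
\]
lies in $R_s(P')$. Since $\gamma'$ is block diagonal, $\sigma_{v_a}$ involves only the assigned children. Both $\sigma_{v_a}$ and $\rho_a$ vanish at $0$.

The linear map $h\mapsto(hv_a)_a$ from $\rad(P',P')$ to $R_s(P')^r$ is surjective. A linear section of it gives a regular radical endomorphism $h(\delta)$ of $P'$ with $h(0)=0$ and $h(\delta)v_a=\rho_a(\delta)$. Then $\gamma'(1+h)$ maps the span of the lower connectors onto the span of their perturbations, and it maps $v_a$ to $v_a(\delta)$ modulo that span. It is the required $\gamma_{Z'}$. Thus (1) and (2) hold for all but finitely many $\delta$.

\emph{Step 3: the choice of the $x_v$.} Fix $s>s(Z)$. For the realisation of Step~1, the space
\[
F=N(Z)\big/\bigl(R_s(Z)+\operatorname{span}D(Z)\bigr)
\]
has dimension at most six and does not depend on the $x_v$. It is spanned by the sets $D(Z')$ of the feet that are heads. Each such foot has six ancestors in the block. So there are at least six connectors $v$ for which $x_v$ may be taken to be any element of $D(Z')$.

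We choose vectors $x_v$ one at a time, with independent images in $F$. If those chosen do not yet span $F$, there are at most five of them, and some element of some $D(Z')$ lies outside their span. One of the six connectors available to $Z'$ is unused, and we take this element as its $x_v$. So the $x_v$ can be made to span $F$. Spanning is an open condition, and hence a generic choice of the $x_v$ does so for all $s>s(Z)$ at once. We fix such a choice.

\emph{Step 4: sufficiency.} Let $Z(\delta)$ be the perturbed realisation. By Step~3, the set $D(Z)$ and the $x_v$ together span $N(Z(\delta))/R_s(Z(\delta))$ at $\delta=0$. The preimage of $R_s(Z(\delta))$ in $N(X_Z)$ is the image under $\gamma_Z(\delta)$ of the preimage at $\delta=0$. So they also span for all but finitely many $\delta$.

For $\delta\neq0$, equation \eqref{eq:perturb} gives
\[
x_v=-\delta^{-1}\bigl(v+\sigma_v(\delta)\bigr)\qquad\text{in }N(Z(\delta)),
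\]
and the right-hand side lies in the span of $D(Z)$. Hence $D(Z)$ alone is sufficient for $Z(\delta)$, for all but finitely many $\delta$. Any such $\delta$ proves the lemma.
\end{proof}

\subsection{The Tree Decomposition}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Apply Lemma~\ref{lem:block} to the blocks, from the lowest to the root. This gives a pair isomorphic to $(X,V)$, whose connectors are combinations of coordinates. The entries in each row of its component matrix therefore span at most six dimensions.

\emph{For every node $Z$, at most $36$ coordinates of leaves at or below $Z$ occur in connectors of nodes more than twelve generations above $Z$.} To see this, let $Z^*$ be the nearest head at or above $Z$, and let $Z^{**}$ be the next head above it. If $Z^{**}$ does not exist, there are no such connectors. Otherwise $Z^{**}$ is at most twelve generations above $Z$. For every head we have $D\subseteq D^+$. So, by Lemma~\ref{lem:block}(1), a coordinate below $Z^{**}$ that occurs in a connector strictly above $Z^{**}$ belongs to $D(Z^{**})$. If it lies below $Z^*$, it belongs to $S(Z')$ for one of the six nodes $Z'$ on the path from $Z^*$ up to, but not including, $Z^{**}$. This proves the claim.

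Refine $\cH$ as follows. If a node $Z$ has connectors $v_1,\dots,v_r$, insert a path $Z,v_1,\dots,v_r$, and attach each child of $Z$ to a connector to which it is assigned, instead of to $Z$. Generations are still counted in $\cH$. We define subtrees of the refined tree.
\begin{itemize}
\item For a connector $v$ of $Z$, let $T_v$ be the smallest subtree that contains $v$ and those nodes of $\cH$ that are at most thirteen generations below $Z$ and at or below a child assigned to $v$.
\item For a leaf $B$, let $T_B$ be the path from $B$ to the highest node $Z$ at or above $B$ such that a coordinate of $B$ occurs in a connector more than twelve generations above $Z$. If there is no such node, let $T_B=\{B\}$.
\end{itemize}
Suppose that a coordinate of $B$ occurs in a connector $v$ of $Z$. If $B$ is at most thirteen generations below $Z$, then $B\in T_v$. Otherwise the ancestor of $B$ thirteen generations below $Z$ lies in both $T_v$ and $T_B$. So we have a tree decomposition.

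A node $Z$ of $\cH$ lies in at most $26$ of the $T_v$, two for each of thirteen ancestors. By the claim, it lies in at most $36$ of the $T_B$. A subtree that contains a connector $v_a$ of $Z$ either contains $Z$ or belongs to one of $v_{a-1},v_a,v_{a+1}$. Hence the load is at most $26+36+3=65$.
\end{proof}

\section{Bounding the Number of Entries in a Row}
\label{sec:degree}

A matrix of bounded tree-width may still have long rows, as an arrowhead matrix does. This section removes them by column operations. The sweep in the proof adapts to trees the construction of minimal-span generator matrices in coding theory~\cite{KS}.

\begin{lemma}\label{lem:degree}
For every $w$ there is $w'$ with the following property. Let $F$ be a matrix in which the entries of each row lie in a vector space of dimension at most $w$, and whose graph has a tree decomposition of load at most $w$. Then there is an invertible scalar matrix $G$, with at most $w'$ non-zero entries in each column, such that $FG$ has at most $w'$ non-zero entries in each row and its graph has a tree decomposition of load at most $w'$.

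If the columns are divided into types, and the columns of different types lie in independent subspaces of the entry spaces, then $G$ combines only columns of the same type.
\end{lemma}

\begin{proof}
Root the tree. By duplicating nodes, we may assume that each node has at most two children. Let $t_x$ be the highest node of $T_x$. For a non-zero entry in row $p$ and column $q$, we have $t_q\in T_p$ or $t_p\in T_q$. Call the entry \emph{open} if $t_q\in T_p$, and \emph{closed} otherwise. Each column has at most $w$ open entries, and each row has at most $w$ closed ones. The \emph{open part} of a column is obtained by deleting its closed entries. Order the rows so that $p$ precedes $p'$ whenever $t_p$ is strictly below $t_{p'}$.

\emph{The rounds.} Initially all columns are \emph{active}. We perform $w$ rounds. At the start of a round, let $C_p$ be the set of active columns whose first open entry is in row $p$. If such a column has an open entry in row $p'$, then $t_p\in T_{p'}$. So the open parts of the columns in $C_p$ lie in a space of dimension at most $w^2$.

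For each $p$, walk around $T_p$ in depth-first order; this visits each node at most three times. Keep a \emph{pool} of columns whose open parts are independent. On the first visit to $t_q$, for $q\in C_p$, add $q$ to the pool, taking such columns one at a time. If the open parts become dependent, there is a unique dependence up to scale. Take the column involved in it that entered the pool first, remove it from the pool and make it inactive. Record, as its replacement, the corresponding combination of the full original columns.

At the end of the walk, at most $w^2$ columns remain in the pool. They stay active, and their entries in row $p$ are declared closed. After $w$ rounds no active column has an open entry.

Let $G$ replace each inactive column by its recorded combination and keep the others. It is triangular with respect to the order in which columns became inactive, with non-zero diagonal. Each of its columns has at most $w^2+1$ non-zero entries. A minimal dependence involves columns of only one type, which gives the last assertion.

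\emph{The rows of $FG$.} In one round, a column $q$ takes part in at most $w^2+1$ combinations, because each of them removes either $q$ or a column that was in the pool when $q$ entered. So $q$ contributes to at most $u=w(w^2+1)+1$ columns of $FG$. In a recorded combination, the parts that were open at that time cancel. Hence a column of $FG$ is non-zero in row $p$ only if one of its constituents has a closed entry there. Row $p$ ends with at most $w+w^3$ closed entries, so it has at most $u(w+w^3)$ non-zero entries in $FG$.

\emph{The load.} Keep the subtrees of the rows and of the active columns. To a recorded combination, assign the union of the subtrees of its constituents and the stretch of the walk from the entry of the first constituent to that of the last. This is a subtree, and it meets the subtrees of all adjacent rows.

If a stretch includes a given visit to a node, then the column that its combination removed was either in the pool when the visit began or was added during the visit. So at most $w^2+w$ stretches include that visit. Each node is visited at most $3w$ times in a round. The load is therefore at most $uw+3w^2(w^2+w)$.
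\end{proof}

\begin{theorem}\label{thm:subspace}
There is an absolute constant $c$ with the following property. For every admissible pair $(X,V)$ of a tame subspace problem, there are a decomposition $X=\bigoplus_lB_l$, a basis of $V$, a tree with a subtree $T_v$ for each basis vector $v$, and a node $t_l$ for each $l$, such that:
\begin{enumerate}
\item each node lies in at most $c$ of the subtrees;
\item $t_l\in T_v$ whenever $v$ has a non-zero component in $N(B_l)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:degree}, with $w=65$, to the component matrix of Proposition~\ref{prop:width}. The new columns form another basis of $V$. Enlarge the subtree of each column by the subtrees of the rows adjacent to it, and let $t_l$ be any node of the subtree of row $l$. Each row is adjacent to at most $w'$ columns, so we may take $c=w'(w'+1)$.
\end{proof}

\section{Proofs of the Main Theorems}
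\label{sec:proofs}

We apply Theorem~\ref{thm:subspace} once for each dimension of the radical. Since $A$ is basic, there are two-sided ideals
\[
0=I_0\subset I_1\subset\dots\subset I_d=J
\]
with one-dimensional quotients.

Both parts of Theorem~\ref{thm:A} use the following way of \emph{gluing}. In the situation of Theorem~\ref{thm:subspace}, suppose that each $B_l$ has a graph $\Gamma_l$ with a tree decomposition of load at most $w$. Form a graph from the disjoint union of the $\Gamma_l$ by adding a vertex for each basis vector $v$. Allow $v$ to be adjacent to any vertices of $\Gamma_l$ if its component in $N(B_l)$ is non-zero, and to no other vertices. This graph has a tree decomposition of load at most $w+c$. Indeed, join the tree of $\Gamma_l$ to $t_l$ by an edge, and extend over it every $T_v$ that contains $t_l$.

\begin{proof}[Proof of Theorem~\ref{thm:A}(1)]
We show, by descending induction on $j$, that every module annihilated by $I_j$ has a coefficient quiver with a tree decomposition of load at most $1+c(d-j)$. For $j=d$ the module is semisimple and its coefficient quiver has no arrows.

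Let $j<d$. Put $A'=A/I_j$ and $I=I_{j+1}/I_j$, and let $S$ be the simple left module $I$. Consider the subspace problem in which $\cC$ is the opposite of the category of $A'/I$-modules, and
\[
N(X)=\Ext^1_{A'}(X,S),\qquad K_0(X)=\Ext^1_{A'/I}(X,S).
\]
Elements $v_1,\dots,v_r\in N(X)$ define an extension $0\to S^r\to M\to X\to0$. A linear form on $k^r$ annihilates $IM\subseteq S^r$ exactly when the pushout along it is an $A'/I$-module, that is, when the corresponding combination of the $v_a$ lies in $K_0(X)$. So $IM=S^r$ if and only if the $v_a$ form a basis of a subspace $V$ with $(X,V)$ admissible.

Every $A'$-module $M$ arises in this way, with $X=M/IM$, because $IM$ is a sum of copies of $S$. An isomorphism of modules preserves $IM$, and so induces an isomorphism of the pairs. A linear choice of cocycles makes $M$ depend algebraically on the $v_a$. By Lemma~\ref{lem:count}, the subspace problem is therefore tame, with $|X|=\dim X+\dim N(X)$.

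Given $M$, apply Theorem~\ref{thm:subspace} to its pair, and choose bases of the $B_l$ by induction. Represent each basis vector $v$ of $V$ by a cocycle, that is, by a linear form on $X$ for each arrow ending at the vertex of $S$. These forms can be taken to vanish on $B_l$ whenever the component of $v$ in $N(B_l)$ is zero. The bases of the $B_l$, with one vector of $S^r$ for each $v$, form a basis of $M$. Its coefficient quiver is obtained by gluing, which completes the induction. For $j=0$ the tree-width is at most $cd\leq c\dim A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}(2)]
Write each module as $\Pi/\Omega$, where $\Pi$ is its projective cover. Let $\cC_j$ consist of the modules with $\Omega\subseteq I_j\Pi$. This class is closed under sums and summands, and $\cC_d$ contains all modules. We show, by induction on $j$, that every module in $\cC_j$ is the cokernel of a matrix whose target is its projective cover and whose graph has a tree decomposition of load at most $1+cj$. For $j=0$ the module is projective and no columns are needed.

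Let $e$ be the vertex idempotent with $e(I_{j+1}/I_j)\neq0$. On $\cC_j$, put
\[
N(X)=\{x\in eI_{j+1}X:Jx=0\},\qquad K_0(X)=N(X)\cap I_jX .
\]
If $M=\Pi/\Omega$ lies in $\cC_{j+1}$, put $X=\Pi/(\Omega\cap I_j\Pi)$ and $V=\Omega/(\Omega\cap I_j\Pi)$. The module $V$ embeds in $I_{j+1}\Pi/I_j\Pi$. Hence $(X,V)$ is an admissible pair, and $M=X/V$.

Conversely, let $(X,V)$ be admissible. Then $V$ is a submodule of $JX$, and the construction above, applied to $X/V$, recovers $(X,V)$. Isomorphisms lift to projective covers, so isomorphic modules $X/V$ come from isomorphic pairs. The module $X/V$ depends algebraically on $V$ on each open set where $V$ has a fixed linear complement. By Lemma~\ref{lem:count}, this subspace problem is tame, with $|X|=\dim X$.

Apply Theorem~\ref{thm:subspace}, and take the direct sum of the matrices for the $B_l$ given by induction. For each basis vector $v$ of $V$, add a column that lifts $v$ to $e\Pi$, lifting zero components to zero. The cokernel is $X/V$, and the graph is obtained by gluing. This completes the induction.

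By Nakayama's lemma, deleting redundant columns gives a minimal projective presentation, and it does not increase the tree-width. Every matrix over $A$ is equivalent to the direct sum of a minimal presentation of its cokernel, an identity matrix and some zero columns~\cite{ARS}. So every matrix is equivalent to one whose tree-width is bounded in terms of $\dim A$.

Now apply Lemma~\ref{lem:degree} to this matrix, and then to the transpose of the result. The type of a row or column is its vertex idempotent, so both changes are equivalences over $A$. The first bounds the number of entries in each row. The second bounds the number in each column, and the rows remain bounded, because each new row combines boundedly many old ones. The tree-width remains bounded throughout.

Finally, we use a theorem of Ding and Oporowski~\cite{DO}. The vertices of a graph of tree-width at most $w$ and maximum degree at most $\Delta$ can be distributed among the nodes of a tree, with the number at each node bounded in terms of $w$ and $\Delta$, so that adjacent vertices lie at equal or adjacent nodes. This is the required block form.
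\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Drozd's theorem~\cite{Drozd,CB}, there is an $A$--$k\langle x,y\rangle$-bimodule, free of finite rank $\rho$ on the right, such that tensoring with it sends non-isomorphic modules to non-isomorphic modules. Pairs of $m\times m$ matrices thus give a family of $A$-modules of dimension $n=\rho m$ with excess at least $2m^2-m^2=m^2$.

The representations of dimension $n$ with at most $z$ non-zero entries form a variety of dimension at most $z$. If they include every member of the family up to isomorphism, then $z\geq m^2$ by Lemma~\ref{lem:count}. This proves (1).

A minimal presentation of a module of dimension $n$ has at most $n$ rows and $n\dim A$ columns. The matrices of these sizes with at most $z$ non-zero entries form a finite union of varieties of dimension at most $z\dim A$. On each piece where the underlying linear map has constant rank and a fixed non-zero minor of that order, their cokernels form an algebraic family. Lemma~\ref{lem:count} now gives (2) in the same way.
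\end{proof}

\section{Limitations and Open Problems}
\label{sec:open}

\begin{itemize}
\item \emph{Paths.} We have not shown that the tree in Theorem~\ref{thm:A}(2) can be taken to be a path. We leave open whether every matrix over a tame algebra is equivalent to a band matrix of bounded bandwidth.
\item \emph{Real scalars and involutions.} The proof uses an algebraically closed field, and its transformations need not preserve a Hermitian form. It does not give the corresponding statement for unitary similarity over the real $*$-algebras of~\cite{Gutin}.
\item \emph{Uniqueness and cost.} The forms depend on generic choices, so they are condensed forms and not canonical ones. We have not optimised the constants, and we have not studied the cost or the numerical stability of computing the forms.
\end{itemize}

\end{document}
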